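# Partial Order Embedding Is Hard in Linearly Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every partial order over the pairwise distances of $n$ objects can be realized in $\mathbb{R}^{n-1}$ in polynomial time. We show that this guarantee is optimal up to a constant factor unless P = NP. For an absolute constant $c>0$, it is NP-hard to distinguish partial orders that can be realized in the plane from those that require more than $cn$ dimensions.

When the embedding is parameterized by a given, possibly singular, kernel matrix, the gap widens to $2$ versus $n-n^{1/2+\varepsilon}$, for every fixed $\varepsilon>0$. The same method gives a gap of $1$ versus $n-n^{1/2+\varepsilon}$ for the minimum rank of an $n\times n$ positive semidefinite matrix under linear equations and inequalities. All results concern exact satisfaction of the constraints, with no bound on the ratio between distances.

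## 1. Introduction

Ordinal embedding turns judgments of the form "$i$ and $j$ are closer than $k$ and $\ell$" into coordinates. For visualization and retrieval, the number of coordinates should be small. McFee and Lanckriet (2009) organize such judgments into a partial order. They observe that $n-1$ dimensions always suffice for $n$ objects, and they give semidefinite programs, with and without kernels, that are meant to use far fewer. They also prove that realizability in one dimension is NP-hard to decide.

Hardness of the exact minimum leaves room for useful guarantees. If the judgments come from points in a plane, one might hope to satisfy them efficiently in $\sqrt n$ dimensions, or $n/\log n$, or at least $o(n)$.

We show that no such guarantee exists unless P = NP. There are two main results. First, for non-parametric embedding, it is NP-hard to distinguish dimension at most $2$ from dimension greater than $cn$ (Theorem 4.1). The best polynomial-time approximation ratio for the minimum dimension is therefore $\Theta(n)$. Second, for embedding with a given, possibly singular, kernel, it is NP-hard to save even $n^{1/2+\varepsilon}$ dimensions on planar instances (Theorem 4.2). An analogous statement holds for semidefinite rank minimization (Theorem 4.3).

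The main difficulty is that a dimension bound of $cn$ says nothing directly about a set of $o(n)$ points. A reduction can use only a constant number of large gadgets, although it must encode many variables and constraints. We handle this by making one linear dependence, inside one large gadget, control all of the small ones.

Section 2 develops this mechanism and encodes graph coloring, assuming that three reference distances are available. Section 3 produces the reference distances from $O(n)$ objects and strict comparisons. Section 4 derives the hardness theorems.

### 1.1. Related work

Bilu and Linial (2005) show that most total orders require linear dimension, and Chatziafratis and Indyk (2024) give linear lower bounds for triplet comparisons. In the other direction, $n-2$ dimensions suffice for strict orders (Almendra-Hernández & Martínez-Sandoval, 2022), and $O(\sqrt m)$ suffice for $m$ consistent comparisons (Avdiukhin et al., 2024). These bounds do not address what can be computed when a low-dimensional solution exists.

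Arvanitakis et al. (2026) prove hardness of approximating the number of satisfied triplets, assuming the Unique Games Conjecture. The closest results on approximating dimension concern matrix rank. For positive semidefinite completion, Hardt et al. (2014) obtain an NP-hard gap of $d$ versus $2d$. Chawin and Haviv (2025) obtain $d$ versus $2^{(1-o(1))d/2}$ for large constants $d$. Guruswami et al. (2026) use moment matrices to obtain rank gaps over finite fields. To our knowledge, no gap linear in $n$ has been shown for ordinal embedding or for semidefinite rank minimization.

Several ingredients are classical. A singular moment matrix determines all higher moments (Curto & Fialkow, 1991), and we extract its atoms as Pisarenko (1973) does. Plaisted (1984) encodes NP-hard problems by large powers of one point on the unit circle. We also use difference bases (Leech, 1956), the stress identity of rigidity theory (Connelly, 1982), and standard rank bounds for nearly orthogonal vectors (Delsarte et al., 1977; Alon, 2009). Generating very short lengths by repeated geometric multiplication goes back at least to Goodman et al. (1990).

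### 1.2. Preliminaries

For a map $g$ from objects to a Euclidean space, write $D(x,y)=\|g(x)-g(y)\|^2$. For a pair $e=\{x,y\}$, write $D(e)=D(x,y)$. If $\sum_i c_i=\sum_j c'_j=0$, then
$$\Big\langle \sum_i c_i\,g(x_i),\ \sum_j c'_j\,g(y_j)\Big\rangle=-\frac12\sum_{i,j}c_ic'_j\,D(x_i,y_j).\tag{1}$$

Complex inner products are linear in the first argument. For a measure $\mu$ on the unit circle, let $\hat\mu(a)=\int z^a\,d\mu(z)$. We use Carathéodory's theorem (Grenander & Szegő, 1958, Chapter 4): a singular, positive semidefinite (PSD), Hermitian Toeplitz matrix of order $m+1$ has entries $\hat\mu(i-j)$ for some nonnegative measure $\mu$ supported on at most $m$ points of the circle.

## 2. Dimensionality minimization

### 2.1. Problem statement

An instance consists of $n$ objects and an acyclic set $\mathcal C$ of constraints $e\prec e'$ between pairs of objects. Its transitive closure is a partial order. A *realization* is a map $g$ such that $D(e)<D(e')$ whenever $e\prec e'$. Any prescribed margins can then be met by rescaling.

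In the *non-parametric* problem, $g$ is arbitrary. In the *parametric* problem, the input also contains a rational kernel matrix $K_{xy}=\langle\phi(x),\phi(y)\rangle$, and $g(x)=M\phi(x)$ for some linear map $M$. Equivalently, $g(x)$ is a linear function of the column $K_x$.

### 2.2. An extrapolation bound

Let $L=h^2$ for a positive integer $h$, and define
$$I=\{-L,\dots,L\},\qquad X=\{x\in I:\ h\mid x\ \text{ or }\ |x|\ge L-h\}.$$
Then $|X|\le 4h$, $0\in X$ and $X=-X$. Moreover,
$$X-X=\{-2L,\dots,2L\}.\tag{2}$$
Indeed, for $0\le t\le 2L$, round $t-L$ up to a multiple $x$ of $h$. Then $x\in X$ and $t-x\in[L-h,L]$. Negative $t$ follow by symmetry.

A *chain* is a sequence of integers $G_0=0,G_1,\dots,G_T$ such that, for every $t\ge1$,
$$G_t-(G_r-G_s)\in\{0,1\}\quad\text{for some } r,s<t.$$
Given a chain, put
$$A=\bigcup_{t=0}^T(G_t+X),\qquad S=I\cup A,\qquad F=2L+\max_t|G_t|.$$
The set $A$ has only $O(T\sqrt L)$ elements, although they may be exponentially large in $T$.

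**Lemma 2.1.** *Let $v_a\in\mathbb C^{2L}$ for $a\in S$. Suppose that*
$$|\langle v_a,v_b\rangle-\langle v_c,v_d\rangle|\le\eta\quad\text{whenever } a-b=c-d\in A-A.\tag{3}$$
*Then there is a finitely supported nonnegative measure $\mu$ on the unit circle such that, for all $a,b\in A$,*
$$|\langle v_a,v_b\rangle-\hat\mu(a-b)|\le(2L+2)\big(3(2F)^{4L}\big)^{T+1}\eta .$$

*Proof.* The Gram matrix of the $2L+1$ vectors $(v_i)_{i\in I}$ is singular. By (2) and (3), it is entrywise within $\eta$ of the Hermitian Toeplitz matrix with the same first column. The least eigenvalue of that Toeplitz matrix therefore has absolute value at most $(2L+1)\eta$. Subtract this eigenvalue from the diagonal and apply Carathéodory's theorem. We obtain a measure $\mu$ with at most $2L$ atoms such that, with $\epsilon_0=(2L+2)\eta$,
$$|\langle v_i,v_j\rangle-\hat\mu(i-j)|\le\epsilon_0\quad(i,j\in I),\qquad \big|\|v_a\|^2-\hat\mu(0)\big|\le\epsilon_0\quad(a\in S).\tag{4}$$

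Let $J=\{-L+1,\dots,L\}$ and $B=(2F)^{2L}$. We claim that for each $a\in A$ there are coefficients $q_{a,i}$ with
$$z^a=\sum_{i\in J}q_{a,i}z^i\ \text{ on the support of }\mu,\qquad 1+\sum_{i\in J}|q_{a,i}|\le B.\tag{5}$$
To see this, interpolate $z^E$, where $0\le E\le F$, at the atoms in Newton form. The divided difference of order $j$ is a sum of $\binom Ej\le F^j$ monomials in the atoms, each of modulus one. It multiplies a polynomial whose coefficients have $\ell_1$ norm at most $2^j$. The interpolant thus has degree less than $2L$ and $\ell_1$ norm at most $\sum_{j<2L}(2F)^j\le B-1$. If $a\ge0$, apply this to $z^a=z^{-L+1}z^{a+L-1}$. If $a<0$, apply it to $z^a=z^L(1/z)^{L-a}$ in the variable $1/z$. This proves (5).

For $\epsilon\ge\epsilon_0$, call $a\in A$ *$\epsilon$-accurate* if
$$|\langle v_a,v_i\rangle-\hat\mu(a-i)|\le\epsilon\quad\text{for all } i\in J.$$
Suppose $a$ and $b$ are $\epsilon$-accurate, and put $w_a=\sum_{i\in J}q_{a,i}v_i$. Expand $\|v_a-w_a\|^2$ and replace every inner product by the corresponding moment of $\mu$. By (5) the result is zero, so $\|v_a-w_a\|^2\le B^2\epsilon$. The same holds for $b$. Now write
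$$\langle v_a,v_b\rangle=\langle v_a-w_a,v_b-w_b\rangle+\langle v_a,w_b\rangle+\langle w_a,v_b\rangle-\langle w_a,w_b\rangle .$$
The first term has modulus at most $B^2\epsilon$. Replacing inner products by moments turns each of the last three inner products into $\hat\mu(a-b)$, with total error at most $B^2\epsilon$. Hence
$$|\langle v_a,v_b\rangle-\hat\mu(a-b)|\le2B^2\epsilon.\tag{6}$$

Let $\epsilon_t=(3B^2)^t\epsilon_0$. We show by induction that every element of $G_t+X$ is $\epsilon_t$-accurate. For $t=0$ this follows from (4), since $X\subseteq I$.

Suppose $G_t=G_r-G_s+\sigma$ with $r,s<t$ and $\sigma\in\{0,1\}$. Take $c=G_t+x$ with $x\in X$, and take $i\in J$. Since $|\sigma+x-i|\le2L$, equation (2) gives $c-i=a-b$ for some $a\in G_r+X$ and $b\in G_s+X$. By (3) and (6),
$$|\langle v_c,v_i\rangle-\hat\mu(c-i)|\le\eta+2B^2\epsilon_{t-1}\le\epsilon_t .$$
This completes the induction. One more application of (6) proves the lemma. □

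### 2.3. Constraint graphs for coloring

Let $H$ be a graph on the vertices $1,\dots,k$ with at least one edge. We assume that $k$ exceeds a suitable absolute constant. Fix a perfect square $L\ge k^4$, and set
$$\kappa=\frac1{144k^4}.$$
Let $Q$ be the least power of two exceeding $51(6/\kappa)^3$. For each edge $uv$, in a fixed orientation, put $E_{uv}=Q^u-Q^v$.

There is a chain of length $T=O(k^2)$ that contains every $E_{uv}$ and $2E_{uv}$. It begins $0,1,-1,2,-2,4,\dots,Q^k$ and then lists $E_{uv},-E_{uv},2E_{uv}$ for each edge. Let $A$ and $S$ be the sets associated with this chain.

Create an object $o$, an object $p_a$ for each $a\in S$, and objects $p_a^-,p_a^+$ for each $a\in A$. Their number is $2L+O(k^2\sqrt L)$. Let $e_0,e_1,e_2$ be three *reference pairs*, made of other objects to be supplied later. Impose the following constraints.

1. $\{p_a,p_a^\pm\}\prec e_0$ for all $a\in A$.
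2. $\{o,p_0^-\}\prec\{o,p_a\}\prec\{o,p_0^+\}\prec e_1$ for all $a\in S$.
3. $\{p_a^-,p_b^-\}\prec\{p_c,p_d\}\prec\{p_a^+,p_b^+\}$ for all $a,b\in A$ and $c,d\in S$ with $a-b=c-d\ne0$.
4. $e_2\prec\{p_0,p_{E_{uv}}\}$ and $e_2\prec\{p_0,p_{2E_{uv}}\}$ for every edge $uv$.

These constraints are acyclic. Also, no directed path among them leads from a reference pair to a reference pair. They therefore remain acyclic when combined with any acyclic constraints on the other objects.

**Lemma 2.2.**

*(a) If $H$ is 3-colorable and the reference pairs satisfy*
$$D(e_0)>0,\qquad D(e_1)=1,\qquad D(e_2)\le3-(\kappa/6)^3,\tag{7}$$
*then the new objects can be placed in the plane so that constraints 1–4 hold.*

*(b) If constraints 1–4 hold in $\mathbb R^{2L}$ and*
$$D(e_0)\le4^{-L^2},\qquad D(e_1)=1,\qquad D(e_2)\ge3-\kappa,\tag{8}$$
*then $H$ is 3-colorable.*

*Proof.* (a) Let $\chi$ be a proper coloring with values in $\{0,1,2\}$. Choose an irrational $\theta\in(0,1)$ whose $(v+1)$-th digit in base $Q$ is $\lfloor Q\chi(v)/3\rfloor$, for each vertex $v$. Modulo one, $Q^v\theta$ is then within $1/Q$ of $\chi(v)/3$. For every edge, both $E_{uv}\theta$ and $2E_{uv}\theta$ are within $4/Q$ of $\pm1/3$ modulo one. So $z=e^{2\pi\mathrm i\theta}$ satisfies
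$$\min\big(|1-z^{E_{uv}}|^2,\ |1-z^{2E_{uv}}|^2\big)\ \ge\ 3-16\pi/Q\ >\ 3-(\kappa/6)^3.\tag{9}$$

Identify the plane with $\mathbb C$. Place $o$ at $0$, $p_a$ at $rz^a$, and $p_a^\pm$ at $(1\pm t)rz^a$. Constraint 4 holds for $r<1$ close enough to $1$. Constraints 1 and 2 then hold for small $t>0$. Constraint 3 holds because the chord length $|z^a-z^b|$ depends only on $a-b$, and is positive since $\theta$ is irrational.

(b) Put $v_a=g(p_a)-g(o)$ and $\sigma=2^{-L^2}$. By constraints 1 and 2, all norms $\|v_a\|$ are less than $1$ and lie in an interval of length $2\sigma$. By constraints 1 and 3, the distances $\|v_c-v_d\|$ with a given difference $c-d\in A-A$ lie in an interval of length $4\sigma$. These distances are at most $2$. Polarization gives (3) with $\eta=12\sigma$.

Apply Lemma 2.1, and let $\gamma$ be its error bound. Since $T=O(k^2)$, $\log F=O(k\log k+\log L)$ and $L\ge k^4$,
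$$\gamma=2^{-L^2+o(L^2)}\le\kappa/21.$$
Thus $\hat\mu(0)\le1+\gamma$. Constraint 4 gives
$$\int|1-z^E|^2\,d\mu\ge3-\kappa-4\gamma\qquad\text{for }E\in\{E_{uv},2E_{uv}\}.$$
The integrand is at most $4$, so $\hat\mu(0)\ge1/2$.

For $|w|=1$ we have $|1+w+w^2|^2=9-2|1-w|^2-|1-w^2|^2$. Hence, for every edge,
$$\int|1+z^{E_{uv}}+z^{2E_{uv}}|^2\,d\mu\le3\kappa+21\gamma\le4\kappa .$$
Summing over the edges shows that, at some atom $z$, all of these integrands are at most $8\kappa k^2$.

The polynomial $1+w+w^2$ vanishes at the two primitive cube roots of unity, and every $w$ is at distance at least $\sqrt3/2$ from one of them. Each $z^{E_{uv}}$ is therefore within $4k\sqrt\kappa=1/(3k)$ of a primitive cube root.

Choose a root vertex $v_0$ in each component of $H$. Multiplying along a path shows that $z^{Q^v-Q^{v_0}}$ is within $1/3$ of a cube root of unity, which we call $\chi(v)$. For an edge $uv$, the quotient $\chi(u)/\chi(v)$ is within $2/3+1/(3k)<\sqrt3$ of a primitive cube root. It is therefore different from $1$, and $\chi$ is a proper coloring. □

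## 3. Reference distances

Lemma 2.2 requires an exponentially small ratio $D(e_0)/D(e_1)$. Comparisons alone cannot force this, because adding a large constant to all squared distances preserves both their order and their Euclidean realizability. We must use the dimension bound again, and we can afford only $O(N)$ objects against dimension $N$.

Our construction is a feedback loop. It has a distinguished pair $f$, and we write
$$\delta=\sqrt{D(f)}.$$
One gadget makes $\delta$ smaller than the length of $e_0$ by a large power of $N$. The others force the length of $e_0$ to be at most an exponentially small number plus $N^{O(1)}\delta$. Together, these inequalities make both lengths exponentially small. Throughout this section, $N\ge2$.

### 3.1. Combs

For an integer $b\ge1$, a *comb* has objects $x_1,\dots,x_{4Nb+1}$. The *level* of $\{x_i,x_j\}$ is $\min(i,j)$. We require $e\prec e'$ whenever $e$ has a higher level than $e'$. Let $f=\{x_{4Nb},x_{4Nb+1}\}$. The comb is realized on the line by $x_i\mapsto4^{-i}$.

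**Lemma 3.1.** *In every realization of the comb in $\mathbb R^N$,*
$$\delta^2\le N^{-b/2}\max_{i,j}D(x_i,x_j).$$

*Proof.* First let $b=1$, and let $u$ be the largest squared distance. The squared distances of the $4N$ levels occupy disjoint subintervals of $[0,u]$. Choose $2N$ levels whose intervals have length at most $u/(2N)$.

For these indices, put $v_i=g(x_i)-g(x_{4N+1})$ and $r_i=\|v_i\|^2\ge\delta^2$. If $i<j$, then $r_j<r_i$ and
$$\langle v_i,v_j\rangle=\tfrac12r_j+E_{ij},\qquad |E_{ij}|=\tfrac12|r_i-D(x_i,x_j)|\le\frac u{4N}.$$
Extend $E$ to a symmetric matrix with zero diagonal. The Gram matrix of the $v_i$ equals
$$\tfrac12\operatorname{diag}(r_i)+\tfrac12\big(\min(r_i,r_j)\big)_{ij}+E,$$
and the middle term is PSD. The Gram matrix has a null space of dimension at least $N$, so $E$ has at least $N$ eigenvalues that are at most $-\delta^2/2$. Thus
$$N\delta^4/4\le\sum_{i,j}E_{ij}^2\le u^2/4,$$
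which is the claim for $b=1$.

For general $b$, apply this to the blocks $x_{4N(t-1)+1},\dots,x_{4Nt+1}$, for $t=1,\dots,b$. The last pair of each block is longer than every pair of the next block, so the $b$ factors multiply. □

### 3.2. Trapezoids

Let $U,Y,Z$ be nonempty sets of pairs. The *trapezoid* $\operatorname{Tr}(U;Y,Z)$ has four new objects $u,u',v,v'$ and the constraints
$$\{u,u'\}\prec f,\quad \{v,v'\}\prec f,\quad \{u,v\}\prec Y,\quad\{u',v'\}\prec Z,\quad U\prec\{u',v\},\quad U\prec\{u,v'\}.$$
A constraint involving a set applies to each of its members. We write $\max U$ and $\min U$ for the extreme values of $D$ on $U$.

**Lemma 3.2.** *Every realization of the trapezoid satisfies*
$$2\max U\le\min Y+\min Z+2\delta^2.\tag{10}$$
*Conversely, suppose that $D$ equals $y>0$ on $Y$, $z>0$ on $Z$, and $(y+z)/2$ on $U$. If $|\sqrt y-\sqrt z|<\delta$, the four new objects can be placed in the plane so that the constraints hold.*

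*Proof.* By (1) and the Cauchy–Schwarz inequality,
$$D(u',v)+D(u,v')-D(u,v)-D(u',v')=2\langle g(u')-g(u),\,g(v')-g(v)\rangle\le2\delta^2.$$
This gives (10).

For the converse, place $u,v$ at $(\mp\sqrt y/2,\,0)$ and $u',v'$ at $(\mp\sqrt z/2,\,\delta/2)$. The legs $uu'$ and $vv'$ have squared length less than $\delta^2/2$. Both diagonals have squared length
$$\frac{y+z}2+\frac{\delta^2-(\sqrt y-\sqrt z)^2}4>\frac{y+z}2 .$$
Shrinking the trapezoid slightly makes all of its constraints strict. □

To *tie* a set $U$ of pairs is to add $\operatorname{Tr}(U;U,U)$. This forces $\max U-\min U\le\delta^2$. The trapezoid is realizable in the plane whenever $\delta>0$ and the pairs of $U$ have equal positive length. The feedback loop relies on this error being of order $\delta^2$ rather than $\delta$.

### 3.3. Ladders

A *ladder* has objects $(i,t)$ for $1\le i\le4N$ and $t\in\{-1,0,1\}$. The three objects with first index $i$ form a *rung*.

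For $1\le j<4N$ and $s\in\{0,1,2\}$, let $Y_s^j$ consist of all pairs $\{(i,t),(i+j,t')\}$ with $|t-t'|=s$. For each $j$, add a pair $w_j$ of new objects and the two trapezoids
$$\operatorname{Tr}(Y_1^j;\,Y_0^j,\{w_j\}),\qquad\operatorname{Tr}(\{w_j\};\,Y_0^j,Y_2^j).$$
The ladder has $O(N)$ objects in total. Put
$$\Delta_i=g(i,-1)-2g(i,0)+g(i,1).$$

**Lemma 3.3.** *For every $\delta>0$, the ladder has a planar realization in which each rung is straight with unit spacing. In every realization in $\mathbb R^N$, some rung satisfies $\|\Delta_i\|^2\le24N\delta^2$.*

*Proof.* Place $(i,t)$ at $(iR,t)$, where $R>2/\delta$, and give $w_j$ squared length $j^2R^2+2$. The pairs of $Y_s^j$ have squared length $j^2R^2+s^2$. For fixed $j$, the corresponding lengths differ by at most $2/R<\delta$. The converse in Lemma 3.2 therefore applies to each trapezoid.

In an arbitrary realization, applying (10) twice gives
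$$4\max Y_1^j\le3\min Y_0^j+\min Y_2^j+6\delta^2.$$
By (1),
$$\langle\Delta_i,\Delta_{i+j}\rangle\le4\max Y_1^j-3\min Y_0^j-\min Y_2^j\le6\delta^2 .$$

Suppose that $\|\Delta_i\|^2>24N\delta^2$ for every $i$, and let $(t_{ij})$ be the Gram matrix of the normalized vectors. Its off-diagonal entries lie in $[-1,\alpha]$, where $\alpha=1/(4N)$. Consequently,
$$\sum_{i,j}(t_{ij}-\alpha)(t_{ij}+1)\le8N.$$
On the other hand, this matrix is PSD, with trace $4N$ and rank at most $N$. So $\sum t_{ij}^2\ge16N$ and $\sum t_{ij}\ge0$, and the same sum is at least $16N-16N^2\alpha=12N$. This is a contradiction. □

### 3.4. A short segment

Let $\omega=e^{\mathrm i\pi/3}$. We grow a finite set $P\subset\mathbb C$, starting from
$$P_0=\{0,\,2,\,2\omega,\ 1,\,\omega,\,1+\omega\}.$$
These are the vertices and side midpoints of an equilateral triangle of side $2$.

In one *step*, we choose an equilateral triangle in $P$ of side at least $1$, and an isometry $\varphi$ of $\mathbb C$ that maps its vertices into $P$. We then add $\varphi(x)$ to $P$, for one point $x\in P$.

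Define
$$\tau_0=\frac37,\qquad\tau_{j+1}=\frac{3\tau_j^3}{1+\tau_j+\tau_j^2}.$$
Then $\tau_j^3\le\tau_{j+1}\le3\tau_j^3$ and $0<\sqrt3\,\tau_j\le(3/4)^{3^j}$.

**Lemma 3.4.** *The points $\tau_0,\dots,\tau_j$ can be added to $P$ in $O(j+1)$ steps. All points used lie in $\mathbb Q(\omega)$ and have modulus bounded by an absolute constant.*

*Proof.* Using the triangle $(0,1,\omega)$ and the point $x=1+\omega$, we can reflect a vertex of any available unit triangle in its opposite side. A bounded number of steps therefore adds all points of the lattice $\mathbb Z[\omega]$ of modulus at most $3$.

Each of the maps $z\mapsto z+1$, $z+\omega$, $-z$, $\omega z$, $\bar z$ can now be applied to a point of $P$ in one step, using the triangle $(0,1,\omega)$. For $z,w\in P$, we obtain $z+w$ by first adding $w+1$ and $w+\omega$, and then translating by $w$.

For $u\in P$ with $|u|\ge1$, add $\bar u$, $\omega u$ and $\omega\bar u$. Multiplication by $u/\bar u$ carries the triangle $(0,\bar u,\omega\bar u)$ to $(0,u,\omega u)$. This rotation and its inverse thus become available. From $z,u\in P$, a bounded number of steps therefore produces
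$$\Phi(z,u)=z\Big(2-\frac u{\bar u}-\frac{\bar u}u\Big)=\frac{4z\,(\operatorname{Im}u)^2}{|u|^2}.$$
Finally, $\tau_0=\Phi(1,2+\omega)$ and $\tau_{j+1}=\Phi(\tau_j,1+\omega\tau_j)$. The inputs to each use of $\Phi$ are bounded, and hence so are all intermediate points. □

### 3.5. Combining the constraints

**Lemma 3.5.** *Let $N$ be sufficiently large, and let $\kappa\in[N^{-2},1]$ be rational. In polynomial time, one can construct acyclic constraints on $O(N)$ objects, with pairs $e_0,e_1,e_2$, such that:*

*(a) some planar realization satisfies (7);*

*(b) every realization in $\mathbb R^N$ has $D(e_1)>0$ and, after rescaling to $D(e_1)=1$, satisfies $D(e_0)\le4^{-N^2}$ and $D(e_2)\ge3-\kappa$.*

*Proof.* Let $\tau$ be the first term of $(\tau_j)$ that is at most $2^{-N^2-1}$. Let $\rho$ be the first term that is at most $\kappa/6$, so that $\rho>(\kappa/6)^3$. By Lemma 3.4, $O(\log N)$ steps produce a set $P$ containing both. Regard the points of $P$ as objects, and put
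$$e_0=\{0,\tau\},\qquad e_1=\{0,1\},\qquad e_2=\{\rho,\,1+\omega\}.$$
The squared length of $e_2$ in $\mathbb C$ is $\beta=3-3\rho+\rho^2$. It satisfies
$$3-\kappa/2\le\beta\le3-(\kappa/6)^3.$$

The constraints consist of three parts.

- There is a comb, with an absolute constant $b$ chosen below. Each of its pairs is required to be shorter than $e_0$. Its last pair $f$ is the one used by all trapezoids.
- There is a ladder.
- For each positive distance that occurs in $P$, we tie the set of all pairs of $P$ at that distance. The set for distance $1$ also includes the two adjacent pairs of every rung. The set for distance $2$ also includes the outer pair of every rung.

There are $O(\log^2N)$ ties, and $O(N)$ objects in all. Each step of Lemma 3.4 multiplies bit lengths by at most a constant. The points of $P$ and their distance classes can therefore be computed exactly in polynomial time.

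(a) Place $P$ at its own coordinates. Realize the comb with diameter less than $\tau$, which fixes some $\delta>0$. Realize the ladder by Lemma 3.3 and the ties by Lemma 3.2. The resulting realization satisfies (7). Its existence also shows that the constraints are acyclic.

(b) Let $g$ be a realization in $\mathbb R^N$. The tie containing $e_1$ requires some pair to be strictly shorter than $e_1$, so $D(e_1)>0$. Rescale to $D(e_1)=1$.

Let $\psi:\mathbb C\to\mathbb R^N$ be the real affine map that agrees with $g$ at $0$, $2$ and $2\omega$. We claim that
$$\|g(z)-\psi(z)\|\le N^{C}\delta\qquad\text{for all }z\in P,\tag{11}$$
where $C$ is an absolute positive integer that does not depend on $b$.

For any three objects,
$$\|g(x)-2g(m)+g(y)\|^2=2D(x,m)+2D(m,y)-D(x,y).$$
Compare each side of the initial triangle, together with its midpoint, to the rung supplied by Lemma 3.3. By the ties, the displayed quantity is at most $24N\delta^2+5\delta^2$. Thus $\|g-\psi\|\le3\sqrt N\,\delta$ on $P_0$.

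Suppose that $\|g-\psi\|\le\epsilon$ before some step. Let the step use the triangle $(a_1,a_2,a_3)$, the isometry $\varphi$ and the point $x$. Write $x=\sum\lambda_ia_i$ with $\sum\lambda_i=1$. The $\lambda_i$ are bounded by an absolute constant, because all points are bounded and the triangle is equilateral of side at least $1$. Since $\psi$ is affine,
$$\Big\|g(x)-\sum\lambda_i\,g(a_i)\Big\|=O(\epsilon).$$
Corresponding pairs in $(x,a_1,a_2,a_3)$ and in its image under $\varphi$ either are tied or both consist of a repeated point. Their squared lengths under $g$ differ by at most $\delta^2$. Hence (1) gives
$$\Big\|g(\varphi x)-\sum\lambda_i\,g(\varphi a_i)\Big\|^2=O(\epsilon^2+\delta^2).$$
Since $\varphi x=\sum\lambda_i\varphi a_i$, it follows that $\|g(\varphi x)-\psi(\varphi x)\|=O(\epsilon+\delta)$. Each step therefore multiplies $\epsilon+\delta$ by at most an absolute constant. There are $O(\log N)$ steps, which proves (11).

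Now take $b=4C+8$, and let $\ell=\sqrt{D(e_0)}$. Lemma 3.1 gives
$$N^C\delta\le N^{-2}\ell\le\ell/4.$$
Because $\tau$ is real, $\psi(\tau)-\psi(0)=\tau\,(\psi(1)-\psi(0))$. So (11) gives
$$\ell\le\tau(1+N^C\delta)+N^C\delta\le\tau+\ell/2 .$$
We conclude that $\ell\le2\tau\le2^{-N^2}$, which is the required bound on $D(e_0)$.

It also follows that $\delta$ and all errors in (11) are at most $\tau$. The three sides of $(0,1,\omega)$ are tied to $e_1$, so their images under $\psi$ have squared length $1+O(\tau)$. These three lengths determine the quadratic form of the linear part of $\psi$, which is therefore an isometry up to error $O(\tau)$. Hence $D(e_2)=\beta+O(\tau)\ge3-\kappa$ for large $N$. □

## 4. Hardness in high dimensions

All three reductions start from graph 3-colorability, which is NP-complete (Garey et al., 1976). Adding isolated vertices makes $k$ as large as needed.

### 4.1. Non-parametric embedding

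**Theorem 4.1.** *There is an absolute constant $c>0$ for which the following is NP-hard. Given a partial order over the pairs of $n$ objects, distinguish the case in which it has a realization in $\mathbb R^2$ from the case in which it has none in dimension at most $cn$.*

*Proof.* Given $H$, take $L=k^4$ and $N=2L$. Combine the constraints of Section 2.3 with those of Lemma 3.5, which supply the reference pairs. The result is acyclic and is computable in polynomial time. It has $n\le C'N$ objects, for an absolute constant $C'$.

If $H$ is 3-colorable, Lemmas 3.5(a) and 2.2(a) give a planar realization. If there is a realization in $\mathbb R^N$, then Lemma 3.5(b) gives (8) after rescaling, and Lemma 2.2(b) shows that $H$ is 3-colorable. Take $c=1/C'$. □

Constant-shift embedding always uses at most $n-1$ dimensions (Roth et al., 2003; McFee & Lanckriet, 2009). Unless P = NP, its approximation ratio is therefore optimal up to a constant factor.

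### 4.2. Parametric embedding

A kernel can supply the reference pairs with four objects, so that almost all objects belong to the block indexed by $I$.

**Theorem 4.2.** *For every fixed $\varepsilon\in(0,1/2)$, the following is NP-hard. Given a partial order and a rational PSD kernel matrix on $n$ objects, distinguish the case in which there is a parametric realization in $\mathbb R^2$ from the case in which there is none in dimension at most $n-n^{1/2+\varepsilon}$.*

*Proof.* Use the constraints of Section 2.3 with $L=k^{2\lceil2/\varepsilon\rceil}$. Give their objects distinct standard basis vectors as features.

Choose a rational $s>0$ of polynomial bit length with $3-\kappa/2\le s^2\le3-\kappa/4$. For one further basis vector $\mathbf u$, add four objects with features
$$0,\qquad 2^{-L^2}\mathbf u,\qquad \mathbf u,\qquad s\,\mathbf u.$$
Let $e_0,e_1,e_2$ join the first of these objects to the other three, in order. The kernel matrix is the Gram matrix of the features.

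If $H$ is 3-colorable, map $\mathbf u$ to a unit vector in the plane. Then (7) holds. Since the other features are independent, the placement in Lemma 2.2(a) extends to a linear map.

Conversely, constraint 2 forces $M\mathbf u\ne0$ in every parametric realization, so (8) holds after rescaling. If $H$ is not 3-colorable, Lemma 2.2(b) excludes dimension at most $2L$. Finally, for large $k$,
$$n-2L=O(k^2\sqrt L)=O(L^{1/2+\varepsilon/2})\le n^{1/2+\varepsilon}.\qquad\square$$

Centering the features only translates the embedding, so the theorem also holds for centered kernels. Multi-kernel embedding contains the single-kernel problem and inherits the same hardness.

### 4.3. Semidefinite rank

With general linear constraints, the rank in the positive case can be lowered to one.

**Theorem 4.3.** *For every fixed $\varepsilon\in(0,1/2)$, the following is NP-hard. Given rational linear equations and inequalities on a real symmetric $n\times n$ matrix, distinguish the case in which there is a PSD solution of rank one from the case in which there is no PSD solution of rank at most $n-n^{1/2+\varepsilon}$.*

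*Proof.* Take $L$ as in Theorem 4.2, and let $S'=S\cup(-S)$. The unknown is the Gram matrix of a real vector $x_0$ and real vectors $x_a,y_a$, one pair for each positive $a\in S'$. Its order is $n=|S'|=2L+O(k^2\sqrt L)$.

Put $v_0=x_0$ and $v_{\pm a}=x_a\pm\mathrm iy_a$. Require that $\langle v_a,v_b\rangle$ depend only on $a-b$, that $\|v_0\|^2=1$, and that
$$\|v_E-v_0\|^2\ge3-\kappa\qquad\text{for every edge } uv \text{ and } E\in\{E_{uv},2E_{uv}\}.$$
These conditions are linear in the real Gram matrix.

If $H$ is 3-colorable, take $z$ from (9). The scalars $x_a=\operatorname{Re}z^a$ and $y_a=\operatorname{Im}z^a$ give a solution of rank one.

A solution of rank at most $2L$ gives vectors $v_a\in\mathbb C^{2L}$ that satisfy (3) with $\eta=0$. Lemma 2.1 provides a measure with exactly the required moments. The proof of Lemma 2.2(b), with $\gamma=0$, then produces a 3-coloring. As before, $2L\ge n-n^{1/2+\varepsilon}$ for large $k$. □

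## 5. Conclusion

Unless P = NP, a promise that a partial order is planar does not allow an efficient algorithm to guarantee a realization in $o(n)$ dimensions. When the embedding is constrained by a possibly singular kernel, it does not allow the algorithm to save any constant fraction of the dimensions.

Our constant $c$ is small, and we do not know whether the non-parametric bound can be raised to $(1-o(1))n$. The non-parametric construction uses comparisons between disjoint pairs, and its planar solutions have exponentially large distance ratios. We make no claim of a linear gap for instances realizable on the line, for triplet comparisons alone, or under a promise of polynomially bounded diameter at unit margin.
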